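\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\LCB}{\mathrm{LCB}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\alg}{\texttt{BMO-LCB}}
\allowdisplaybreaks

\begin{document}
\title{Optimal Bandit-Based Nearest Neighbors\\ without Tail Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive sampling of coordinates can find the $k$ nearest neighbors of a query among $n$ points in $d$ dimensions while reading a small part of the data. The guarantee of Bagaria, Baharav, Kamath and Tse for this method needs a sub-Gaussian bound for every point as input, and pays a factor $\log(nd/\delta)$ for error probability $\delta$. We show that no such input is needed: it is enough that coordinate-wise distances are nonnegative. Our algorithm is correct with probability $1-\delta$ on every dataset. Its cost is controlled by variances and relative gaps, and its logarithmic factor is $\log(k/\delta)$ plus an entropy term of order at most $\log\log d$, with no dependence on $n$. If sub-Gaussian bounds are supplied, it also meets the earlier bound up to a universal constant. We prove two lower bounds against all algorithms that are correct without tail assumptions, however they choose coordinates. Up to universal constants, our algorithm is optimal on a resampled copy of each nondegenerate dataset when $\delta\lesssim 1/(k\log d)$, and its full bound is tight for every $\delta\le 1/10$ on random binary data with any prescribed profile of gaps.
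\end{abstract}

\section{Introduction}
A long sum can be approximated from a random sample of its terms. To find the smallest of many such sums, one can sample each only until it is visibly too large. Bagaria, Baharav, Kamath and Tse \cite{BBKT} call this bandit-based Monte Carlo optimization (BMO) and apply it to nearest neighbor search.

Consider a query $x_0\in\mathbb{R}^d$, points $x_1,\dots,x_n$, and a separable distance with nonnegative terms, such as $\ell_1$ or squared $\ell_2$. Let $z_{ij}\ge0$ be the distance between $x_0$ and $x_i$ in coordinate $j$. Let $X_i$ be a uniformly random entry of row $i$ of $z$, with mean $\theta_i$ and variance $V_i$. Write $\tau=\theta_{(k)}$ for the $k$-th smallest mean, $\Delta_i=\theta_i-\tau$, and $\CF$ for the set of $n-k$ \emph{far} rows. Given bounds $\sigma_i$ on the sub-Gaussian parameters of the $X_i$, Theorem~1 of \cite{BBKT} finds the $k$ nearest neighbors with probability $1-\delta$ using at most
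\begin{equation}\label{eq:old}
2kd+\sum_{i\in\CF}\left(\left\lceil\frac{8\sigma_i^2}{\Delta_i^2}\log\frac{2nd}{\delta}\right\rceil\wedge 2d\right)
\end{equation}
coordinate-wise distance computations, which we call queries.

The hypothesis cannot be checked by sampling, since one unread entry can make the sub-Gaussian parameter arbitrarily large. The implementation in \cite{BBKT} substitutes empirical variances, which the theorem does not cover. However, a far point can be discarded using only a \emph{lower} confidence bound on its distance, and unread large entries cannot invalidate a lower bound. The $k$ neighbors can then be evaluated exactly, at a cost that \eqref{eq:old} already pays.

We build an algorithm, \alg, on this observation. Given only $k$ and $\delta$, with probability $1-\delta$ it returns the $k$ nearest neighbors after
\begin{equation}\label{eq:new}
O\left(kd+\sum_{i\in\CF}\left[\left(1+\frac{V_i}{\Delta_i^2}+\frac{\tau}{\Delta_i}\right)\log\frac{ek\log_2 (2d)}{\delta}\right]\wedge d\right)
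\end{equation}
queries. For example, take binary rows with mean $d^{-1/2}$ for the neighbors and $2d^{-1/2}$ for the rest. The best $\sigma_i^2$ is of order $1/\log d$, so \eqref{eq:old} is of order $nd$, while \eqref{eq:new} is of order $kd+n\sqrt d$ apart from its logarithm. Theorem~\ref{thm:main} gives a finer bound in expectation, and Theorems~\ref{thm:inst} and~\ref{thm:profile} give matching lower bounds.

\subsection{Related work on $k$-nearest neighbors}
The closest work after \cite{BBKT} is that of LeJeune, Baraniuk and Heckel \cite{LBH}. They assume a known range for the data and pay about $\Delta^{-2}\log(n/\delta)\log\log(1/\Delta)\wedge d$ for a point with gap $\Delta$. They prove a lower bound for binary data and algorithms that sample coordinates uniformly. Dataset-dependent lower bounds without these restrictions are raised as a question in \cite{BBKT}. Related sampling algorithms for inner product search \cite{LWM,Tiwari} also rely on a known range or scale. The classical assumption-free method is partial distance search \cite{BG}, which discards a point once its partial sum is too large. It is one component of our confidence bound.

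\subsection{More recent work on bandits and mean testing}
For best-arm identification with unit-variance Gaussian arms, Chen and Li \cite{CL} conjectured that the right logarithmic factor is $\log(1/\delta)$ plus a \emph{gap entropy}. After progress in \cite{CLQ}, this was proved by Aronow, Kallus and Lopatto \cite{AKL} and by Yao, Zhao and Zhou \cite{YZZ}. For the top $k$ arms, \cite{CLQk} gives bounds that are tight up to doubly logarithmic factors. These results assume a known common noise level and have no exact evaluation. We borrow from \cite{CLQ,AKL} the idea of giving each scale an error allowance proportional to its share of a guessed budget. We also borrow their lower bound device of comparing windows of sample counts under one reference law.

Our test statistic modifies the dual form of $\KL_{\inf}$ used by Honda and Takemura \cite{HT} for rewards bounded on one side. We control it with an inequality of Ming, Ramdas, Shen, Wang and Waudby-Smith \cite{Ming}. Testing against the mean of the unread entries follows \cite{WSR}, and rate functions for sampling without replacement are studied in \cite{SR}. Our per-point cost resembles the Hellinger-type divergences that describe simple hypothesis testing in \cite{PJL}.

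\subsection{Outline}
Section~\ref{sec:lcb} constructs the confidence bound and defines the cost of discarding a point. Section~\ref{sec:alg} presents the algorithm, the main theorem and the lower bounds. Section~\ref{sec:disc} discusses their scope, and Section~\ref{sec:conc} concludes. Appendices~\ref{app:lcb}--\ref{app:lower} contain the proofs.

\section{One-sided bandits for BMO}\label{sec:lcb}
\subsection{Background}
An algorithm adaptively queries entries of $z\in[0,\infty)^{n\times d}$ and outputs $k$ rows, where $1\le k<n$. Every such matrix arises from $\ell_1$ or squared $\ell_2$ distances. An output is correct if no omitted row has a smaller mean than an included row. An algorithm is \emph{$\delta$-correct} if on every nonnegative matrix it halts and is correct with probability at least $1-\delta$. We write $M$ for the number of queries.

To settle ties, the \emph{near} rows are the $k$ rows with the lexicographically smallest pairs $(\theta_i,i)$, and $\CF$ is their complement. We allow optional bounds $\sigma_i\in[0,\infty]$ satisfying $\E e^{\beta(X_i-\theta_i)}\le e^{\beta^2\sigma_i^2/2}$ for all $\beta\neq0$. The default $\sigma_i=\infty$ assumes nothing. The letters $c,C$ denote positive universal constants, $\wedge$ and $\vee$ denote minimum and maximum, and
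\[
L=\log(ek/\delta),\qquad R=1\vee\lceil\log_2d\rceil .
\]

\subsection{Confidence bounds}
For $t\in[0,d]$, $y>0$, $\lambda\in[0,1)$ and $u>0$, define
\[
\psi_t(y)=\Big(1-\frac t{2d}\Big)\log y+\frac t{2d}(y-1),\qquad
Y_{\lambda,u}(x)=1-\lambda+\frac{\lambda x}{u}.
\]
The function $\psi_t(y)$ is concave and increasing in $y$, is nondecreasing in $t$, and lies between $\log y$ and $y-1$. Its linear part is a finite population correction: once a large entry has been seen, the remaining entries must be smaller for the row to have mean $u$.

Let $Z=(Z_1,\dots,Z_t)$ be sampled without replacement from row $i$, where $t\le d$ is even and positive. At \emph{level} $\ell\ge1$, set
\begin{align}
\hat u&=\sup\Big\{u>0:\ \sum_{j=1}^t\psi_t(Y_{\lambda,u}(Z_j))\ge4\ell\text{ for some }\lambda\in[0,1)\Big\},\nonumber\\
\LCB(Z;\ell)&=\max\Big\{\frac1d\sum_{j=1}^tZ_j,\ \ \hat u,\ \ \frac1t\sum_{j=1}^tZ_j-\sigma_i\sqrt{\frac{2\ell}t}\Big\},\label{eq:lcb}
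\end{align}
with $\sup\emptyset=0$. This quantity is nonincreasing in $\ell$.

\begin{lemma}\label{lem:valid}
$\P(\LCB(Z;\ell)>\theta_i)\le3e^{-\ell}$.
\end{lemma}

\subsection{The cost of discarding a point}
For a far row $i$, let
\[
J_i(t,\ell)=\sup_{u>\tau,\ \lambda\in[0,1)}\E\left[1-e^{-\psi_t(Y_{\lambda,u}(X_i))/\ell}\right].
\]
The three terms of \eqref{eq:lcb} correspond to three sample sizes:
\[
a_i=\Big(\sup_{u>\tau}\E\Big[1\wedge\frac{X_i}{du}\Big]\Big)^{-1},\quad
b_i(\ell)=\inf\{t\in[1,d]:tJ_i(t,\ell)\ge1\},\quad
g_i(\ell)=1+\frac{\sigma_i^2\ell}{\Delta_i^2}.
\]
Here $b_i(\ell)=d$ if the set is empty, and a fraction with denominator zero is infinite. The cost of row $i$ and a simpler proxy for it are
\[
m_i(\ell)=a_i\wedge b_i(\ell)\wedge g_i(\ell),\qquad
\bar m_i(\ell)=d\wedge \ell h_i\wedge g_i(\ell),\qquad
\text{where } h_i=4+\frac{4V_i}{\Delta_i^2}+\frac{2\tau}{\Delta_i}.
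\]

\begin{lemma}\label{lem:reg}
For $1\le\ell\le\ell'$, we have $1\le m_i(\ell)\le\bar m_i(\ell)$ and $m_i(\ell)\le m_i(\ell')\le(\ell'/\ell)\,m_i(\ell)$.
\end{lemma}

\begin{lemma}\label{lem:power}
For a sample $Z$ of size $t$ from a far row $i$,
\[
\P(\LCB(Z;\ell)\le\tau)\le\exp\Big(4-\frac t{8m_i(\ell)}\Big)\wedge\exp\Big(4\ell-\frac{t\ell}{8\bar m_i(\ell)}\Big).
\]
\end{lemma}

\section{The \alg\ algorithm}\label{sec:alg}
Like the method of \cite{BBKT}, Algorithm~\ref{alg:main} always works on the row with the smallest lower bound. It \emph{promotes} that row to the next scale. Scale $r<R$ is a fresh sample of size $2^r$, and scale $R$ is exact evaluation. A row is output only after exact evaluation, so only the bounds of the $k$ near rows need to be valid. This removes $n$ from the logarithm.

The weight $w_r$ sets the error allowance at scale $r$. It grows with the work done at that scale, through rare random increments. Runs with doubling budgets are repeated independently until one finishes.

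\begin{algorithm}[t]
\caption{\alg}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} $k$, $\delta$, and optionally $\{\sigma_i\}$. Set $\alpha\gets L+5$.
\For{runs $j=0,1,2,\dots$}
\State $B\gets2^jkd$; draw $B'$ uniformly from $[B,2B]$; $K\gets0$; $S\gets\emptyset$
\State $r_i\gets0$ and $\vartheta_i\gets0$ for all $i$ \Comment{scales and lower bounds}
\State $w_r\gets1/R$ and $p_r\gets2^{(r-R-j)/2}/k$ for $1\le r<R$
\Loop
\State Let $i\notin S$ have the lexicographically smallest \emph{key} $(\vartheta_i,i)$
\If{$r_i=R$}
\State Add $i$ to $S$; if $|S|=k$, \textbf{return} $S$
\Else
\State $r_i\gets r_i+1$; $r\gets r_i$; $K\gets K+2^r$ \Comment{$K$ is the total charge}
\State If $K>B'$, \textbf{abort} this run
\If{$r=R$}
\State Read all of row $i$ and set $\vartheta_i\gets\theta_i$
\Else
\State Sample $2^r$ entries $Z^{i,r}$ of row $i$ without replacement
\State $\vartheta_i\gets\LCB(Z^{i,r};\alpha+\log(1/w_r))$
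\State Flip a coin with heads probability $p_r$
\State On heads, add $2^r/(p_rB)$ to $w_r$, unless this makes $\sum_{r'}w_{r'}>2$
\EndIf
\EndIf
\EndLoop
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Exact Nearest Neighbors}
Assign each far row the \emph{class} $s_i=\lfloor\log_2m_i(L)\rfloor\in\{0,\dots,R\}$, and define
\begin{equation}\label{eq:phi}
\Phi=kd+\inf_q\sum_{i\in\CF}m_i\Big(L+\log\frac1{q_{s_i}}\Big),
\end{equation}
where $q$ ranges over positive probability vectors on $\{0,\dots,R\}$.

\begin{thm}[Main Theorem]\label{thm:main}
For every nonnegative matrix, every $\delta\in(0,1)$ and any valid $\sigma_i\in[0,\infty]$, \alg\ satisfies the following.
\begin{enumerate}
\item[(a)] With probability at least $1-\delta$, it returns the $k$ nearest neighbors and
$M\le C\big(kd+\sum_{i\in\CF}\bar m_i(L+\log R)\big)$.
\item[(b)] Its unconditional expected cost is $\E M\le C\Phi$.
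\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:main}. Its main difficulty is that every run has the same error allowance, so a union bound over runs is unavailable. Because increments are rare, the near rows usually do not affect the weights. The work needed to discard the far rows is then independent of the samples from the near rows. We use this to bound the chance that a run finishes wrongly by a multiple of $\delta$ times the chance that it finishes at all, plus a summable remainder.

With $\sigma_i=\infty$, part (a) gives \eqref{eq:new}. With finite $\sigma_i$, it is also at most a universal constant times \eqref{eq:old}, since $L+\log R\le2\log(2nd/\delta)$. To interpret part (b), let $H=\sum_{i\in\CF}m_i(L)$ and let $H_s$ be the contribution of class $s$. Letting $q_s$ tend to $H_s/H$ and using Lemma~\ref{lem:reg} gives
\[
\Phi\le kd+\frac HL\,(L+\mathrm{Ent}),\qquad
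\mathrm{Ent}=\sum_{s:H_s>0}\frac{H_s}H\log\frac H{H_s}\le\log(R+1).
\]
This has the gap-entropy form of \cite{AKL,YZZ}, here for every $k$ and for unknown, unequal noise.

For Gaussian means, Proposition~1 of \cite{BBKT} gives a cost of order $(n+d)\log^2(nd/\delta)/\log^2\log(nd/\delta)$ for $k$ somewhat below $\sqrt{\log n}$. Part (b) removes the logarithms in $n$ and $d$ and the restriction on $k$.

\begin{prop}[Gaussian means]\label{prop:gauss}
Suppose that the $\theta_i$ are independent standard normal variables up to a common, possibly random, shift, and that a constant $\sigma_i=\sigma$ is valid and supplied. Then $\E M=O(kd+n\log(ek/\delta))$, with a constant depending only on $\sigma$.
\end{prop}

\subsection{Lower Bounds}
In this subsection $\sigma_i=\infty$. A competing algorithm may choose its queries in any way and may be designed for the input distribution in question. It need only be $\delta$-correct.

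Both \eqref{eq:old} and \eqref{eq:phi} depend on the data only through the laws of the $X_i$. We therefore define a \emph{resampled copy} $z^*$ of $z$. Keep the near rows. Independently for each far row $i$, draw $d$ independent copies of $X_i$. If their sum is below $d\theta_i$, add the deficit to one uniformly random entry. The neighbors and $\tau$ are unchanged.

\begin{thm}[Optimality for each dataset]\label{thm:inst}
Let $z$ satisfy $0<\theta_{(k)}<\theta_{(k+1)}$, let $m_i$ be computed from $z$, and let $\delta\le1/10$. On $z^*$, every $\delta$-correct algorithm has
\[
\E M\ge c\Big(kd+\sum_{i\in\CF}m_i\big(\log(1/\delta)\big)\Big),
\]
while \alg\ has $\E M\le C\big(kd+\sum_{i\in\CF}m_i(L+\log R)\big)$. If also $\delta\le1/(kR)$, the two bounds agree up to a universal constant.
\end{thm}

For larger $\delta$, the terms $\log k$ and $\mathrm{Ent}$ matter, and both are necessary. In the next theorem $n_s$ prescribes, roughly, the expected number of rows with gap of order $2^{-s/2}$.

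\begin{thm}[Optimality for each gap profile]\label{thm:profile}
Let $d\ge16$ and $\delta\le1/10$. Let $n_s$, for integers $0\le s\le\log_2d$, be nonnegative integers with sum $N\ge k$. Put
\[
\Phi_0=kd+\inf_q\sum_sn_s\Big(d\wedge2^s\Big(L+\log\frac1{q_s}\Big)\Big),
\]
with $q$ ranging over positive probability vectors. There is a random binary matrix with $k+N$ rows such that $\E\Phi\le C\Phi_0$ and every $\delta$-correct algorithm has $\E M\ge c\Phi_0$ on it.
\end{thm}

\section{Discussions}\label{sec:disc}
\subsection{Promised bounds on the data}
Our lower bounds concern algorithms that are correct on all nonnegative matrices. When a range is promised, two-sided methods such as \cite{LBH} can sometimes avoid the term $kd$. Interleaving such a method with \alg, each at error $\delta/2$, costs at most about twice the cheaper of the two. We do not determine the optimal cost under a promise.

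\subsection{Extensions}
Resampling destroys correlation between rows. Theorem~\ref{thm:inst} therefore leaves room for algorithms that exploit correlation in a particular dataset. We also count only queries, as Theorem~1 of \cite{BBKT} does. Computing $\hat u$ involves a one-dimensional concave maximization inside a bisection. We have not optimized this step or the constants, and we report no experiments.

\section{Conclusion}\label{sec:conc}
Nonnegativity of distances is enough for adaptive sampling to find exact nearest neighbors. The resulting guarantee needs no tail parameter, has no $\log n$ factor, and is matched by lower bounds for arbitrary adaptive queries.

\appendices
\section{Proofs for the confidence bound}\label{app:lcb}
The appendices use two published inequalities. If $E_1,\dots,E_N$ are independent and nonnegative with means at most $1$, then
\begin{align}
\P\Big(\sup_{\lambda\in[0,1]}\prod_{j}(1-\lambda+\lambda E_j)\ge y\Big)&\le1/y\quad(y>0)&&\text{\cite[Theorem 3.3]{Ming}},\label{eq:ming}\\
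\P\Big(\sum_jE_j<N+1\Big)&\ge1/13&&\text{\cite{Feige}}.\label{eq:feige}
\end{align}

We also use \emph{Hoeffding's comparison} \cite{Hoef}: a convex function of the vector counting how often each index is drawn has no larger expectation without replacement than with replacement. To see this, draw $t$ indices with replacement and extend the set drawn uniformly to a set of size $t$. That set is uniform, and its indicator vector is the conditional mean of the count vector. Jensen's inequality gives the claim.

\begin{proof}[Proof of Lemma~\ref{lem:valid}]
The first term of \eqref{eq:lcb} never exceeds $\theta_i$. The third does so with probability at most $e^{-\ell}$, by Hoeffding's comparison and a Chernoff bound.

For $\hat u$, split the sample positions into halves $I$ and $I'$. Let $\nu$ be the mean of the $d-t/2$ entries not drawn in $I$, and put
\[
\Lambda=\sup_{\lambda'\in[0,1)}\prod_{j\in I'}(1-\lambda'+\lambda'Z_j/\nu)\ge1,
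\]
with $\Lambda=1$ if $\nu=0$. Condition on the draws in $I$. If the other half were drawn with replacement from the remaining entries, integrating \eqref{eq:ming} would give $\E\sqrt\Lambda\le2$. As a supremum of exponentials of linear functions, $\sqrt\Lambda$ is convex in the count vector. Hence $\E\sqrt\Lambda\le2$ without replacement too.

Fix $u>\theta_i$ and $\lambda$, and write $Y_j=Y_{\lambda,u}(Z_j)$ and $\mu=Y_{\lambda,u}(\nu)$. The sum of $Y_{\lambda,u}-1$ over the whole row is nonpositive. With $\gamma=t/(2d-t)$, this gives
\[
\frac t2\log\mu\le\frac t2(\mu-1)\le-\gamma\sum_{j\in I}(Y_j-1).
\]
For $j\in I'$ we have $Y_j/\mu=1-\lambda'+\lambda'Z_j/\nu$ with $\lambda'=\lambda\nu/(u\mu)\in[0,1)$, or $Y_j/\mu=1$ if $\nu=0$. Therefore
\[
\sum_{j\in I'}\log Y_j+\gamma\sum_{j\in I}(Y_j-1)\le\log\Lambda .
\]
Exchanging the halves gives the same inequality with a variable $\Lambda'$ distributed as $\Lambda$. Since $\psi_t(y)=(\log y+\gamma(y-1))/(1+\gamma)$, adding the two shows that $\sum_j\psi_t(Y_j)\le\log(\Lambda\Lambda')$ for all $u>\theta_i$ and all $\lambda$ simultaneously. By Cauchy--Schwarz, $\E(\Lambda\Lambda')^{1/4}\le2$. Markov's inequality gives $\P(\hat u>\theta_i)\le2e^{-\ell}$.
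\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
Let $\beta=\ell/\ell'$. Concavity gives $\psi_t(Y_{\beta\lambda,u})\ge\beta\psi_t(Y_{\lambda,u})$, and $1-e^{-\beta x}\ge\beta(1-e^{-x})$ for real $x$. Hence
\[
J_i(t,\ell)\ge J_i(t,\ell')\ge\beta J_i(t,\ell).
\]
Since $J_i$ is nondecreasing in $t$ and $b_i\le d$, it follows that $b_i(\ell)\le b_i(\ell')\le b_i(\ell)/\beta$. The same inequalities are immediate for $a_i$ and $g_i$, and all three quantities are at least $1$.

It remains to show $b_i(\ell)\le\ell h_i$ when $\Delta_i>0$. For $\tau<u<\theta_i$, let $W=X_i/u-1\ge-1$. Then
\[
1-\frac1{1+\lambda W}\ge\lambda W-\frac{\lambda^2W^2}{1-\lambda}.
\]
At $\lambda=\E W/(\E W+2\E W^2)$, the right side has mean $\lambda\E W/2$. The reciprocal of this mean is $4+4V_i/(\theta_i-u)^2+2u/(\theta_i-u)$. Using $\psi_t\ge\log$ and letting $u\downarrow\tau$, we obtain
\begin{equation}\label{eq:Jh}
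J_i(t,1)\ge1/h_i .
\end{equation}
Thus $b_i(\ell)\le\ell\, b_i(1)\le\ell h_i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:power}]
Let $f=\P(\LCB(Z;\ell)\le\tau)$. We apply Markov's inequality and Hoeffding's comparison to each term of \eqref{eq:lcb}.

If $\sum_jZ_j\le d\tau$, then $\sum_j(1\wedge Z_j/(du))\le1$ for every $u>\tau$. As $e^{-x}\le1-x/2$ on $[0,1]$, we get $f\le\exp(1-t/(2a_i))$.

If $\hat u\le\tau$, then $\sum_j\psi_t(Y_{\lambda,u}(Z_j))<4\ell$ for all $u>\tau$ and all $\lambda$. So $f\le\exp(4\ell/\ell'-tJ_i(t,\ell'))$ for each $\ell'\ge1$. For $t>b_i(\ell)$ we have $J_i(t,\ell)\ge1/b_i(\ell)$, and hence $f\le\exp(4-t/b_i(\ell))$. This last bound is trivial for smaller $t$. Taking $\ell'=1$ and using \eqref{eq:Jh} gives $f\le\exp(4\ell-t/h_i)$.

If $t\ge8g_i(\ell)$, then $\sigma_i\sqrt{2\ell/t}\le\Delta_i/2$. The event then requires a sample mean of at most $\theta_i-\Delta_i/2$, so $f\le\exp(-t\Delta_i^2/(8\sigma_i^2))\le\exp(-t\ell/(8g_i(\ell)))$.

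Apply the bound for the term attaining the minimum in $m_i$ or $\bar m_i$. The claims are trivial when that term is $g_i(\ell)>t/8$ or is $d$.
\end{proof}

\section{Proofs for \alg}\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix run $j$, and draw in advance a sample $Z^{i,r}$ and a coin for every row $i$ and scale $r<R$. Each row is charged at most $2^{R+1}\le4d$ in total. The run makes at most $2B$ queries and cannot abort once $B\ge4nd$, so the algorithm always halts.

\emph{Step 1: validity within a run.}
Let $\mathcal V$ be the event that $\vartheta_i\le\theta_i$ throughout the run for every near row $i$. Let $\mathcal H$ be generated by $B'$, all coins and the samples of the far rows. The level applied to $Z^{i,r}$ is determined before that sample is inspected. The weights never decrease and their sum is at most $2$. By Lemma~\ref{lem:valid} and a union bound over near rows and scales,
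\begin{equation}\label{eq:eta}
\P(\mathcal V^c\mid\mathcal H)\le\eta:=6ke^{-\alpha}\le\delta/67.
\end{equation}
Let $\kappa$ be the largest pair $(\theta_i,i)$ among near rows. While the near bounds are valid and $|S|<k$, some row outside $S$ has key at most $\kappa$. So each selected row has key at most $\kappa$, and in particular $\vartheta_i\le\tau$. An exactly evaluated far row has key greater than $\kappa$. On $\mathcal V$, a run that finishes therefore returns the near rows.

\emph{Step 2: total error.}
Let $\mathcal C$ be the event that all coins of near rows show tails. Then $\P(\mathcal C^c)\le k\sum_rp_r\le2.5\cdot2^{-j/2}$. Consider the same procedure applied to the far rows alone, with the same samples and coins and no abort. Stop it the first time all far keys exceed $\kappa$, and let $U$ be its charge. The variable $U$ is $\mathcal H$-measurable and independent of $B'$.

On $\mathcal C$ the near rows do not change the weights, so the promotions of far rows in the real run follow this auxiliary procedure. If the real run outputs a far row, then all far keys exceeded $\kappa$ when that row entered $S$, and so $U\le B'$. By \eqref{eq:eta},
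\[
\P(\text{run $j$ returns a far row})\le\eta\big(\P(U\le B')+\P(\mathcal C^c)\big).
\]
Conversely, on $\mathcal C\cap\mathcal V$ the far rows are charged at most $U$ and the near rows at most $4kd$. Let $f_j$ be the probability that run $j$, if started, finishes. Using \eqref{eq:eta} and then the uniform law of $B'$,
\[
f_j\ge(1-\eta)\,\P(\mathcal C,\ U+4kd\le B')\ge\tfrac12\big(\P(U\le B')-4\cdot2^{-j}-\P(\mathcal C^c)\big).
\]
So run $j$, if started, errs with probability at most $\eta(2f_j+4\cdot2^{-j}+5\cdot2^{-j/2})$. The runs are independent, which gives $\sum_j\P(\text{run $j$ starts})f_j=1$. The total error is at most $\eta(2+8+18)\le\delta/2$.

\emph{Step 3: part (a).}
All levels are at most $\bar\ell=\alpha+\log R$. Let $\bar F_{i,r}=\one\{\LCB(Z^{i,r};\bar\ell)\le\tau\}$ and $\bar m_i=\bar m_i(\bar\ell)$. On $\mathcal V$, a far row leaves scale $r\ge1$ only if $\bar F_{i,r}=1$. Thus
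\[
K\le2n+4kd+\sum_{i\in\CF}\sum_{1\le r<R}2^{r+1}\bar F_{i,r}.
\]
For row $i$, the terms with $2^r\le40\bar m_i$ sum to at most $160\bar m_i$. For the other terms, Lemma~\ref{lem:power} gives $\E\bar F_{i,r}\le e^{-\bar\ell}\exp(5-2^r/(8\bar m_i))$, so their expected sum is at most $Ce^{-\bar\ell}\bar m_i$. Also $n\le k+\sum_i\bar m_i$. By Markov's inequality, $K\le C(kd+\sum_i\bar m_i)$ except with probability $\eta+e^{-\bar\ell}\le\delta/2$.

Apply this to the first run whose budget $B$ exceeds that bound. Except with probability $\delta/2$, the algorithm stops by the end of that run, after at most $4B$ queries in total. Step 2 and $\bar m_i(\bar\ell)\le6\bar m_i(L+\log R)$ complete part (a).

\emph{Step 4: part (b).}
Fix a positive probability vector $q$. Put
\[
\mu_i=m_i\big(L+\log(1/q_{s_i})\big),\qquad\Phi_q=kd+\sum_{i\in\CF}\mu_i,\qquad w_r^*=\sum_{s<r}2^{s-r}q_s,
\]
so that $\sum_rw_r^*\le1$. Let $F_{i,r}=\one\{\LCB(Z^{i,r};\ell_r)\le\tau\}$, where $\ell_r=\alpha+\log(32/w_r^*)$.

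Write $s=s_i$ and suppose $2^r>\mu_i$. Since $\mu_i\ge2^s$, we have $r>s$ and $\ell_r\le L+\log(1/q_s)+9+(r-s)$. By Lemma~\ref{lem:reg}, $m_i(\ell)/\ell$ is nonincreasing and is at most $2^{s+1}$ for $\ell\ge L$. Hence
\[
m_i(\ell_r)\le\mu_i+2^{s+1}(9+r-s)\le C\sqrt{2^r\mu_i}.
\]
Lemma~\ref{lem:power} gives $\E F_{i,r}\le\exp(4-c\sqrt{2^r/\mu_i})$. Bounding $F_{i,r}$ by $1$ at the smaller scales, we obtain
\begin{equation}\label{eq:F}
\sum_r2^{r+1}\E F_{i,r}\le C\mu_i .
\end{equation}

Follow the run up to and including the first step at which it ends, an increment is refused, or a near bound becomes invalid. If that step aborts, regard its coin as flipped. Let $K$ now denote the charge over these steps. Let $D_r$ count the promotions to scale $r$ among them that are made while $w_r<w_r^*/32$.

Every head among these $D_r$ promotions, except possibly the last, raises $w_r$ by $2^r/(p_rB)$. So there are at most $1+p_rBw_r^*/(32\cdot2^r)$ such heads. Each coin is independent of the decision to flip it, so the expected number of these heads is $p_r\E D_r$. Therefore
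\[
\sum_r2^{r+1}\E D_r\le\frac B{16}+\sum_r\frac{2^{r+1}}{p_r}\le\frac B{16}+10\cdot2^{-j/2}B .
\]
A far row that leaves scale $r$ during these steps has $\vartheta_i\le\tau$. It was either counted in $D_r$, or tested at a level at most $\ell_r$, in which case $F_{i,r}=1$. With \eqref{eq:F}, this gives
\[
\E K\le2n+4kd+\sum_r2^{r+1}\Big(\E D_r+\sum_{i\in\CF}\E F_{i,r}\Big)\le\frac B{16}+10\cdot2^{-j/2}B+C\Phi_q .
\]

The increments proposed during these steps have expected total at most $\E K/B$. A refusal requires that total to exceed $1$, since the initial weights sum to less than $1$. An abort requires an invalid near bound, a refusal, or $K>B$. Hence
\[
\P(\text{abort})\le\eta+2\E K/B\le1/4
\]
whenever $B\ge C'\Phi_q$, for a large universal $C'$. Here we used that this condition forces $2^j\ge C'$. From that budget on, the cost bound doubles with each run while the probability of continuing is at most $1/4$. So $\E M\le C\Phi_q$. Taking the infimum over $q$ proves part (b).
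\end{proof}

\section{Complexity under Gaussian means}\label{app:gauss}
\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
Constants here may depend on $\sigma$. Choose $q_s\ge2^{-s-1}$, so that $\log(1/q_{s_i})\le\log(2g_i(L))$. Row $i$ then contributes to \eqref{eq:phi} at most
\[
d\wedge g_i\big(L+\log(2g_i(L))\big)\le d\wedge CL(1\vee\Delta_i^{-3}).
\]
The rows with $\Delta_i\ge1$ contribute at most $CnL$.

Remove the shift, and let $\varphi$ and $G$ be the standard normal density and distribution function. Let $\tau_i$ be the $k$-th smallest mean among the rows other than $i$. It is independent of $\theta_i$, equals $\tau$ when $i$ is far, and satisfies $\E G(\tau_i)=k/n$. Gaussian tail estimates give $\sup_{[a,a+1]}\varphi\le CG(a)^{2/3}$ for all real $a$. By Jensen's inequality, the rows with $\Delta_i<1$ contribute in expectation at most
\[
Cn\Big(\frac kn\Big)^{2/3}\int_0^1(d\wedge CLx^{-3})\,dx\le C(nL)^{1/3}(kd)^{2/3}\le C(nL+kd).
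\]
Now apply Theorem~\ref{thm:main}(b).
\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}
\subsection{Preliminaries}
Let $S$ be the output, and let $N_i$ be the number of distinct entries read in row $i$.

\begin{lemma}\label{lem:kd}
If $\delta\le1/10$ and at most $2k$ rows have $\theta_i\le\tau$, every $\delta$-correct algorithm has $\E M\ge kd/4$.
\end{lemma}
\begin{proof}
Raise a uniformly random entry of row $i$ enough to make that row strictly farthest. An execution with $N_i\le d/2$ misses the change with probability at least $1/2$. So $\P(i\in S,N_i\le d/2)\le2\delta$ on the original matrix. Summing over rows with $\theta_i\le\tau$ gives $\sum_i\P(N_i>d/2)\ge(1-\delta)k-4\delta k\ge k/2$.
\end{proof}

\emph{Amplification.} Run a $\delta$-correct algorithm $60$ times, evaluate all its outputs exactly, and keep the set with the least total distance. The error is at most $\delta'=\delta^{60}$. Wherever Lemma~\ref{lem:kd} applies, the expected cost is at most $60(\E M+kd)\le300\,\E M$. That lemma applies to the inputs in both theorems and supplies their $kd$ terms. It thus suffices to bound the far-row cost of a $\delta'$-correct algorithm.

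\emph{Reading in order.} Suppose a row is an exchangeable vector $(Z_1,\dots,Z_d)$, independent of the other rows. We may answer the $j$-th distinct query to it with $Z_j$, and fill the unread positions with the remaining values. This preserves the joint law of the matrix and the execution.

\emph{Change of measure.} For $0\le\phi\le1$ and $p>0$, data processing gives
\begin{equation}\label{eq:dp}
\E_P\phi\ge p\quad\Longrightarrow\quad\E_Q\phi\ge\exp\big(-(\KL(P\|Q)+\log2)/p\big).
\end{equation}

\subsection{Optimality for each dataset}
The first lemma compares the expression defining $J_i$ with a log-likelihood ratio. The second uses it to disguise a close row as a far one.

\begin{lemma}\label{lem:point}
Let $\ell\ge16$, $0<T\le d$ and $v>-1/8$. If $\chi=\psi_T(1+v)\le\ell$, then
\[
\ell(1-e^{-\chi/\ell})\ge\tfrac18\psi_{T/8}(1+8v)+\tfrac{\chi}{10}\one\{v>1\}.
\]
\end{lemma}
\begin{proof}
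For $v\le1$, we have $\chi\ge v-\frac47v^2$ and $|\chi|\le\frac87|v|$. The left side is at least $\chi-\chi^2/\ell\ge v-\frac23v^2$. The function $(x-\log(1+x))/x^2=\int_0^1\frac{y}{1+xy}\,dy$ is decreasing, and $T/(16d)\le1/16$. So the right side is at most $v-\frac{15}{16}\cdot\frac{8-\log9}{8}v^2\le v-\frac23v^2$.

For $v>1$, we have $1+8v\le(1+v)^{3.2}$, $\chi\ge\log(1+v)$ and $\chi\ge Tv/(2d)$. The right side is at most $(0.4+0.125+0.1)\chi$. The left side is at least $(1-1/e)\chi\ge0.625\chi$.
\end{proof}

\begin{lemma}\label{lem:alt}
Let $\tau>0$, $\ell\ge16$, and let $P$ be the law of $X_i$ for a far row $i$. Let $t\ge0$ be an integer with $1000t<m_i(\ell)$. There is a law $Q$ on $[0,\infty)$ such that every $\phi:[0,\infty)^t\to[0,1]$ with $\E_{P^t}\phi\ge0.98$ satisfies
\[
\E_{Q^d}\Big[\phi(Z_1,\dots,Z_t)\,\one\Big\{\sum_{j=1}^dZ_j<d\tau\Big\}\Big]\ge e^{-2\ell}.
\]
\end{lemma}
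\begin{proof}
For $t=0$, take the point mass at $0$. Otherwise rescale so that $\tau=1$, and put $T=1000t<d$.

\emph{Truncation.} Let $x_*$ be the largest value with $\P(X_i\ge x_*)\ge10/T$. Let $X=X_i\wedge x_*$ have law $P'$ and mean $\theta'$, and put $W=X-1$. Then $\P(X=x_*)\ge10/T$ and $\P(X\ne X_i)<10/T$, so $\E_{(P')^t}\phi\ge0.97$. Since $T<a_i\wedge b_i(\ell)$ and $X\le X_i$,
\begin{equation}\label{eq:small}
\E[1\wedge X/d]<1/T,\qquad\E\big[1-e^{-\psi_T(1+\lambda W)/\ell}\big]<1/T\quad\text{for all }\lambda\in[0,1).
\end{equation}
The first inequality forces $x_*<d$, and then $\theta'<d/T$. Define
\[
u=\frac{d-(t+1)\theta'}{d-t+1}.
\]
Then $u\ge0.998$, and
\begin{equation}\label{eq:u}
1-u=\frac{(t+1)\E W+2}{d-t+1}\le\frac{3t(\E W)_++3}{d}.
\end{equation}

\emph{The alternative law.} Let $Y_*=1-\lambda_*+\lambda_*X/u$ maximize $\E\log Y_*$ over $\lambda_*\in[0,1]$. The maximum is nonnegative and $X$ has finite support, so $Y_*>0$. First-order optimality in the directions of $0$ and $1$ gives $\E[1/Y_*]\le1$ and $\E[X/Y_*]\le u$. Let $Q$ be $P'$ reweighted by $1/Y_*$, with any missing mass placed at $0$. Then $Q$ has mean at most $u$, and $\KL(P'\|Q)\le\E\log Y_*$.

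We can write $Y_*=(1+\lambda W)/(1-\lambda(1-u))$, where $\lambda=\lambda_*/(\lambda_*+u(1-\lambda_*))\in[0,1]$. By \eqref{eq:u},
\begin{equation}\label{eq:kl}
\KL(P'\|Q)\le\E\log(1+\lambda W)+\frac{6t}d\lambda(\E W)_++\frac6d
\le\frac{16}{15}\big(\E\psi_{T/8}(1+\lambda W)\big)_++\frac6d .
\end{equation}
The last step uses Jensen's inequality if $\E W\le0$, and $6t/d\le T/(16d)\le1/16$ otherwise.

\emph{Bounding the divergence.} We claim that $\E\psi_{T/8}(1+\lambda W)\le8\ell/T$. Suppose not. If $\psi_T(1+\lambda(x_*-1)/8)\le\ell$, then Lemma~\ref{lem:point} with $v=\lambda W/8$ contradicts \eqref{eq:small}. Otherwise choose $\lambda_1\in(0,\lambda/8)$ with $\psi_T(1+\lambda_1(x_*-1))=\ell$. Then $\lambda_1(x_*-1)\ge\ell>1$, and $\E\psi_{T/8}(1+8\lambda_1W)\ge0$ by concavity. Lemma~\ref{lem:point} with $v=\lambda_1W$ gives
\[
\E\big[1-e^{-\psi_T(1+\lambda_1W)/\ell}\big]\ge\P(X=x_*)/10\ge1/T,
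\]
which again contradicts \eqref{eq:small}. The claim and \eqref{eq:kl} yield $t\,\KL(P'\|Q)\le\ell/100$.

\emph{Completing the row.} Let $\phi'=\phi\cdot\one\{\sum_{j\le t}Z_j\le(t+1)\theta'\}$. By \eqref{eq:feige}, $\E_{(P')^t}\phi'\ge1/13-0.03\ge1/22$. By \eqref{eq:dp}, $\E_{Q^t}\phi'\ge\exp(-22(\ell/100+\log2))$. Under $Q^d$, independently of the first $t$ entries, \eqref{eq:feige} gives $\sum_{j>t}Z_j<(d-t+1)u$ with probability at least $1/13$. The two bounds on the sums imply $\sum_{j\le d}Z_j<d$. Finally, $\frac1{13}\exp(-22(\ell/100+\log2))\ge e^{-2\ell}$ for $\ell\ge16$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inst}]
\emph{Lower bound.} Consider a $\delta'$-correct algorithm and a far row $i$. Set $\ell=8\log(1/\delta)\ge16$, and let $t$ be the largest integer with $1000t<m_i(\ell)$. Let $\phi(Z_1,\dots,Z_t)$ be the probability that $N_i\le t$ and $i\notin S$, when row $i$ gives these answers in order and the other rows are distributed as in $z^*$.

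The first $t$ entries of row $i$ of $z^*$ are within total variation $t/d<0.001$ of $P^t$. If $\P(N_i\le t)\ge0.99$ on $z^*$, then $\E_{P^t}\phi\ge0.99-\delta'-0.001\ge0.98$. Replace row $i$ by a draw from $Q^d$, with $Q$ from Lemma~\ref{lem:alt}. At most $k-1$ other rows have mean below $\tau$, so omitting $i$ is an error whenever its mean is below $\tau$. The error probability is then at least $e^{-2\ell}=\delta^{16}>\delta'$, a contradiction. Hence
\[
\E N_i\ge(t+1)/100\ge10^{-5}m_i(\ell)\ge10^{-5}m_i(\log(1/\delta)).
\]
Summing over $i\in\CF$ proves the lower bound.

\emph{Upper bound.} Let $m_i^*$ be the cost computed from $z^*$. We show that $\E m_i^*(\ell)\le Cm_i(\ell)$ for $\ell\ge1$. Raising an entry can only lower $m_i^*$, so it suffices to consider the $d$ independent draws. If $\xi$ is a function of $X_i$ with $\E\xi>0$ and $\E\xi^2\le2\E\xi$, Chebyshev's inequality shows that its average $\hat\xi$ over those draws satisfies
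\begin{equation}\label{eq:cheb}
\P(\hat\xi<\E\xi/2)\le8/(d\,\E\xi).
\end{equation}
Taking $\xi=1\wedge X_i/(d\tau)$ and using $m_i^*\le d$ gives $\E m_i^*(\ell)\le10a_i$.

Next suppose $b_i(\ell)<d$. Choose $t\le2b_i(\ell)$ in $[1,d]$ with $tJ_i(t,\ell)\ge1$, and choose $\lambda,u$ for which the expectation defining $J_i(t,\ell)$ is at least $1/(2t)$. Put $\xi=1-\exp(-\psi_t(Y_{\lambda,u}(X_i))/(2\ell))$. Then $2\E\xi-\E\xi^2\ge1/(2t)$, so \eqref{eq:cheb} applies with $\E\xi\ge1/(4t)$. Outside an event of probability $32t/d$, we have $\hat\xi\ge1/(8t)$ and thus $m_i^*(\ell)\le m_i^*(2\ell)\le8t$. Therefore $\E m_i^*(\ell)\le80b_i(\ell)$, which also holds when $b_i(\ell)=d$.

Theorem~\ref{thm:main}(b) with uniform $q$, together with Lemma~\ref{lem:reg}, gives the upper bound. If $\delta\le1/(kR)$, then $L+\log R\le3\log(1/\delta)$, and Lemma~\ref{lem:reg} shows that the bounds agree.
\end{proof}

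\subsection{Optimality for each gap profile}
\begin{proof}[Proof of Theorem~\ref{thm:profile}]
\emph{Construction.} Let $b=\lfloor d/2\rfloor$. Take $k$ \emph{reference} rows with $b$ ones each. Each of the other $N$ rows is independently \emph{hidden}, with $b-1$ ones, with probability $\pi=k/(4N)$. Otherwise it has \emph{type} $s$, with $b+\lceil2^{-s/2}d/4\rceil$ ones, with conditional probability $n_s/N$. Shuffle the entries of each row independently.

Let $\mathcal G$ be the event that fewer than $k$ rows are hidden. Markov's inequality gives $\P(\mathcal G)\ge3/4$. The random matrix of the theorem is this one conditioned on $\mathcal G$. It has $\tau=b/d$, and Lemma~\ref{lem:kd} applies to it.

A row of type $s$ has $h_i\le24\cdot2^s$, and the expected number of such rows is at most $4n_s/3$. Fewer than $k$ reference rows are far. All rows of one type lie in one class. Given a probability vector on types, choose a positive vector on classes that gives each class at least half the mass of its types. Lemma~\ref{lem:reg} then yields $\E\Phi\le C\Phi_0$.

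Compare the first $t\le d/4$ entries of a type $s$ row and a hidden row. Given any common history, the next entry of the hidden row is a one with probability in $[1/8,3/4]$. The two conditional probabilities differ by at most $(2^{-s/2}d/4+2)/(3d/4)\le2^{-s/2}$. By the chain rule and the bound $\KL\le\chi^2$,
\begin{equation}\label{eq:klbin}
\KL(\text{type }s\,\|\,\text{hidden})\le32t/2^s\quad\text{for the first }t\le d/4\text{ entries}.
\end{equation}

\emph{Missing exactly one hidden row.} Take a $\delta'$-correct algorithm, and let it first permute the $N$ non-reference rows at random. This preserves its expected cost on our distribution. Fix such a row $i$. Let $\mathcal G_i$ be the event that fewer than $k$ of the other rows are hidden. Let $\P_s$ and $\P_*$ be the laws given $\mathcal G_i$ and given that row $i$ is of type $s$ or hidden, respectively. The other rows have the same law under all of these.

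Let $\mathcal A_i$ be the event that $i\notin S$ and all hidden rows other than $i$ are in $S$. Correctness gives $\P_s(\mathcal A_i)\ge1-\delta'$. Before any conditioning, the events $\{i\text{ hidden}\}\cap\mathcal G_i\cap\mathcal A_i$ are disjoint over $i$, and each implies an error. So $N\pi\cdot\frac34\P_*(\mathcal A_i)\le\delta'$, which gives
\begin{equation}\label{eq:miss}
\P_*(\mathcal A_i)\le6\delta'/k .
\end{equation}

\emph{Windows.} Put $t_s=\E_sN_i$, and call $s$ \emph{cheap} if $t_s\le d/32$. We have $\P_s(\mathcal A_i,\,N_i\le2^s\wedge d/4)\le1/4$. Otherwise \eqref{eq:dp} and \eqref{eq:klbin} would give $\P_*(\mathcal A_i)\ge e^{-131}>6\cdot10^{-60}$, contradicting \eqref{eq:miss}. By Markov's inequality, for cheap $s$ the event
\[
\mathcal B_s=\mathcal A_i\cap\{2^s<N_i\le8t_s\}
\]
has $\P_s(\mathcal B_s)\ge1-\delta'-\frac14-\frac18\ge\frac12$. In particular $y_s=8t_s/2^s>1$. Applying \eqref{eq:dp} and \eqref{eq:klbin} again gives $\P_*(\mathcal B_s)\ge e^{-66y_s}$. On $\mathcal B_s$ we have $1/y_s\le2^s/N_i$. Therefore
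\[
\sum_{s\text{ cheap}}e^{-67y_s}\le\sum_{s\text{ cheap}}\frac{\P_*(\mathcal B_s)}{y_s}
\le\E_*\Big[\one_{\mathcal A_i}\sum_{s:2^s<N_i}\frac{2^s}{N_i}\Big]\le\frac{12\delta'}k<e^{-L}.
\]
So there is a positive probability vector $q$ with $q_s\ge e^{L-67y_s}$ for all cheap $s$. For every $s$, cheap or not,
\[
t_s\ge\frac1{536}\Big(d\wedge2^s\Big(L+\log\frac1{q_s}\Big)\Big).
\]
Finally, $\E[M\mid\mathcal G]\ge(1-\pi)\P(\mathcal G_i)\sum_sn_st_s\ge\frac12\sum_sn_st_s$. With amplification and Lemma~\ref{lem:kd}, this proves $\E M\ge c\Phi_0$ for every $\delta$-correct algorithm.
\end{proof}

\end{document}
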